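# Catoni's M-estimator for Infinite Variance: A Proof Without Root Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main theorem of Bhatt, Fang, Li and Samorodnitsky (2022a). That theorem bounds the deviations of Catoni's M-estimator for i.i.d. random variables $\{X_i\}_{i=1}^n$ with mean $\mu$, assuming only that for some $\varepsilon\in(0,1]$

$$\mathbb E|X_1-\mu|^{1+\varepsilon}\le \upsilon_\varepsilon .$$

Its authors identify the main difficulty as controlling the roots of an equation of degree $1+\varepsilon$. We show that these roots need never be considered. A large error forces a product of $n$ independent positive factors to be at least one. Under the hypotheses of the theorem, each factor has mean at most $1-\log(2/\delta)/n$, and Markov's inequality ends the proof. The class of influence functions, the tuning, the sample size condition and the constants are all unchanged.

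## 1. Introduction

Confidence bounds for a mean are a basic input to learning algorithms with heavy-tailed data, such as those for multi-armed bandits (Bubeck et al., 2013). Given $n$ observations and $\delta\in(0,1)$, one asks for an estimator $\widehat\mu$ and a small explicit radius $\varrho$ with $\mathbb P\{|\widehat\mu-\mu|\ge\varrho\}\le\delta$.

### 1.1. Estimators under Finite Variance

When the variance is at most $\sigma^2$, the M-estimator of Catoni (2012) achieves $\varrho=(\sqrt2+o(1))\,\sigma\sqrt{\log(2/\delta)/n}$. Catoni's analysis traps the estimator between roots of two quadratic equations, which are available in closed form.

### 1.2. Estimators under Infinite Variance

With a moment of order $1+\varepsilon<2$, the best possible order of $\varrho$ is $(\log(2/\delta)/n)^{\varepsilon/(1+\varepsilon)}$ (Devroye et al., 2016). The quadratics now become equations of degree $1+\varepsilon$, which in general cannot be solved explicitly. Chen et al. (2021) and Bhatt et al. (2022a) therefore prove that roots exist and then estimate them. The second paper obtains the leading constant

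$$(1+\varepsilon)^{1/2}(1-\varepsilon)^{\frac1{1+\varepsilon}-\frac12},$$

which van Parys and Zwart (2026) have since shown to be optimal in the high-confidence limit.

### 1.3. Main Contributions

(i) We prove Theorem 3.2 of Bhatt et al. (2022a) at full strength, using one application of convexity and Markov's inequality for a product. The proof involves no derivative, no auxiliary equation, no optimization and no lemma.

(ii) Separately, we show that $\operatorname{arsinh}$ is an admissible influence function for every $\varepsilon$ at once. This gives a calculus-free proof of the existence lemma of that paper. For this choice, the product argument also yields a smaller radius, under a sample size condition that is far milder when $\varepsilon$ is small. Part (i) uses none of this.

### 1.4. Overview of Previous Work

Logarithmic envelopes for the influence function, and their combination with monotonicity and Markov's inequality, are due to Catoni (2012); see Lugosi and Mendelson (2019) for a survey. Chen et al. (2021) carried the method over to infinite variance. The smallest envelope coefficient is determined in Bhatt et al. (2022a), and the same number appears in another form in Lee et al. (2020). Wang and Ramdas (2023) and Bhatt et al. (2022b) treat sequential versions through supermartingales, and the latter paper again relies on root analysis.

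Two works are closest to ours. From Bhatt et al. (2022a) we keep the convex split with weights $h$ and $1-h$. Applying Markov's inequality at a prescribed margin is the starting point of van Parys and Zwart (2026, Theorem 1), who go on to optimize the influence function by convex duality. Our observation is that this split, made at the margin named in the theorem, is already a complete proof.

## 2. Key Ideas from the Original Proof (Bhatt et al., 2022a)

We first recall the original argument, to make clear what is removed. Throughout the paper, $0^0=1$ and

$$p=1+\varepsilon,\qquad \ell=\frac{\log(2/\delta)}{n},\qquad g(x)=1+x+C_\varepsilon|x|^{p},$$

where

$$C_\varepsilon=\Big(\frac{\varepsilon}{1+\varepsilon}\Big)^{\frac{1+\varepsilon}2}\Big(\frac{1-\varepsilon}{\varepsilon}\Big)^{\frac{1-\varepsilon}2}=\varepsilon^{\varepsilon}\,p^{-p/2}\,(1-\varepsilon)^{1-p/2}. \tag{1}$$

Call $\psi:\mathbb R\to\mathbb R$ an *influence function* if it is non-decreasing and

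$$-\log g(-x)\le\psi(x)\le\log g(x)\qquad\text{for all }x\in\mathbb R. \tag{2}$$

For $\alpha>0$, Catoni's M-estimator $\widehat\mu$ is a solution of

$$r_n(\theta):=\sum_{i=1}^n\psi\big(\alpha(X_i-\theta)\big)=0. \tag{3}$$

The original proof shows that $\mathbb P\{r_n(\theta)\ge n\alpha B(\theta)\}\le\delta/2$ for every $\theta$, where

$$B(\theta)=\mu-\theta+C_\varepsilon\alpha^\varepsilon\Big(\frac{\upsilon_\varepsilon}{h^{\varepsilon}}+\frac{|\theta-\mu|^{p}}{(1-h)^{\varepsilon}}\Big)+\frac{\ell}{\alpha}.$$

It then takes four further steps.

(`Step 1`) The minimum of $B$ is computed, giving a condition for $B$ to have a real root.

(`Step 2`) The roots are located, and the smallest one is shown to exceed $\widehat\mu$ with high probability.

(`Step 3`) Two changes of variable turn $B=0$ into $y^{p}-y+D=0$. Under a second condition, the sign at $y=(1+\tau)D$ bounds the smallest root, and this bound is translated back.

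(`Step 4`) The bound is minimized over $\alpha$, and the minimizer is checked against the second condition.

The root serves only as an intermediary between $\widehat\mu$ and the final radius. We compare these two directly.

## 3. Catoni's M-estimator Without Root Analysis

We begin by noting that influence functions exist.

**Lemma 3.1.** *The increasing function $\psi(x)=\operatorname{arsinh}x=\log\big(x+\sqrt{1+x^2}\big)$ satisfies (2) for every $\varepsilon\in(0,1]$. No function satisfies (2) if $C_\varepsilon$ is replaced by a smaller number.*

The threshold is that of Bhatt et al. (2022a, Lemma 3.1). The lemma shows that the next theorem is not vacuous, and plays no part in its proof.

**Theorem 3.2** (Main Result; Bhatt et al., 2022a)**.** *Let $\varepsilon\in(0,1]$ and $\upsilon_\varepsilon>0$. Let $\{X_i\}_{i=1}^n$ be i.i.d. with mean $\mu$ and $\mathbb E|X_1-\mu|^{p}\le\upsilon_\varepsilon$. Suppose that $\delta,h\in(0,1)$ and $\tau>0$ satisfy*

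$$n\ge\frac1{1-h}\,\frac{p}{\varepsilon}\,\frac{(1+\tau)^{p/\varepsilon}}{\tau^{1/\varepsilon}}\,C_\varepsilon^{1/\varepsilon}\log(2/\delta). \tag{4}$$

*Take any influence function, and let $\widehat\mu$ solve (3) with*

$$\alpha=\Big(\frac{\ell}{\varepsilon\,C_\varepsilon\,h^{-\varepsilon}\upsilon_\varepsilon}\Big)^{1/p}. \tag{5}$$

*Then, with probability at least $1-\delta$,*

$$|\widehat\mu-\mu|<\varrho:=(1+\tau)\,p^{1/2}(1-\varepsilon)^{\frac1p-\frac12}\,\big(h^{-\varepsilon}\upsilon_\varepsilon\big)^{1/p}\,\ell^{\varepsilon/p}. \tag{6}$$

The proof, given in full in Appendix A, has two elements. Write $Z_i=\alpha(X_i-\mu)$ and $t=\alpha\varrho$.

(i) The variable $Z_i-t$ is a convex combination of the pure noise $Z_i/h$ and the pure shift $-t/(1-h)$. Starting from $g(0)=1$, the noise adds at most $\ell/\varepsilon$ to the mean of $g$, while the shift subtracts at least $\ell/\varepsilon+\ell$. Hence $\mathbb E\,g(Z_i-t)\le1-\ell$.

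(ii) If $\widehat\mu-\mu\ge\varrho$, then $\prod_i g(Z_i-t)\ge1$. By (i), this has probability at most $(1-\ell)^n\le\delta/2$.

**Remark 1.** The theorem covers any choice of solution of (3), including the median solution used by Bhatt et al. (2022a). If $\psi$ has jumps, one may instead let $\widehat\mu$ be a point where $r_n$ changes sign. Then $\widehat\mu\ge\mu+\varrho$ gives $\prod_i g(\alpha(X_i-\theta))\ge e^{r_n(\theta)}\ge1$ for all $\theta<\mu+\varrho$. Element (ii) follows by continuity of $g$, so the theorem still holds.

### 3.1. Comparison with known proofs

#### 3.1.1. Bhatt et al.'s proof

Of the four steps in Section 2, only the sign check inside `Step 3` has a counterpart here. In the units $Z_i$ and $t$, it merges with the convex split into the single line (8) below. The function $B$ and its mirror image are no longer needed. Neither are its minimum, the existence and location of its roots, the reduction to a normal form, or the optimization over $\alpha$. The sample size condition also acquires a plain meaning: it says that $g(-s)\le1-s/(1+\tau)$ at $s=t/(1-h)$.

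#### 3.1.2. Van Parys and Zwart's approach

Theorem 1 of van Parys and Zwart (2026) takes a one-observation exponential moment bound as its hypothesis. They meet it with estimating functions obtained from a convex program, whose envelopes differ from (2), and reach the optimal constant to leading order. Theorem 3.2 concerns every function satisfying (2), with an explicit radius at finite $n$. For it, line (8) supplies the moment bound without duality or asymptotics.

### 3.2. An explicit $h$-independent estimator

For the function of Lemma 3.1, the factors $e^{\psi(Z_i-t)}$ can be bounded directly, and $h$ disappears.

**Proposition 3.3.** *Let the data be as in Theorem 3.2, let $\psi=\operatorname{arsinh}$, and suppose that $\delta\in(0,1)$ and $\tau>0$ satisfy*

$$n\ge\frac{(1+\tau)(3+\tau)}{2\tau}\,\frac p\varepsilon\,\log(2/\delta).$$

*Define $\alpha$ and $\varrho$ by (5) and (6) with $h=1$. Then $|\widehat\mu-\mu|<\varrho$ with probability at least $1-\delta$.*

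As $\tau\to0$, the required sample size grows like $\tau^{-1}$, compared with $\tau^{-1/\varepsilon}$ in (4). For example, take $\varepsilon=0.1$ and $\tau=0.05$. Then $n\ge353\log(2/\delta)$ suffices, whereas (4) asks for more than $7\times10^{12}\log(2/\delta)$ observations.

## 4. Extension to Dependent Data

The martingale version discussed in Bhatt et al. (2022a, Section 5) needs no separate construction.

**Proposition 4.1.** *Theorem 3.2 and Proposition 3.3 remain true if $\{X_i\}$ is adapted to a filtration $\{\mathcal F_i\}$ and, in place of the i.i.d. assumption, almost surely*

$$\mathbb E[X_i\mid\mathcal F_{i-1}]=\mu,\qquad \mathbb E\big[|X_i-\mu|^p\mid\mathcal F_{i-1}\big]\le\upsilon_\varepsilon .$$

## 5. Conclusion & Future Work

We derived the confidence bound of Bhatt et al. (2022a) from the single inequality $\mathbb E\,g(Z_1-t)\le1-\ell$. It would be useful to know whether the width bounds for Catoni-style confidence sequences (Bhatt et al., 2022b) admit an equally short treatment, and how much they gain from the choice $\psi=\operatorname{arsinh}$.

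## References

Sujay Bhatt, Guanhua Fang, Ping Li, and Gennady Samorodnitsky. Nearly optimal Catoni's M-estimator for infinite variance. In *Proceedings of the 39th International Conference on Machine Learning (ICML)*, PMLR 162, pages 1925–1944, 2022a.

Sujay Bhatt, Guanhua Fang, Ping Li, and Gennady Samorodnitsky. Catoni-style confidence sequences under infinite variance. *arXiv preprint arXiv:2208.03185*, 2022b.

Sébastien Bubeck, Nicolò Cesa-Bianchi, and Gábor Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 59(11):7711–7717, 2013.

Olivier Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP Probabilités et statistiques*, 48(4):1148–1185, 2012.

Peng Chen, Xinghu Jin, Xiang Li, and Lihu Xu. A generalized Catoni's M-estimator under finite $\alpha$-th moment assumption with $\alpha\in(1,2)$. *Electronic Journal of Statistics*, 15(2):5523–5544, 2021.

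Luc Devroye, Matthieu Lerasle, Gábor Lugosi, and Roberto I. Oliveira. Sub-Gaussian mean estimators. *The Annals of Statistics*, 44(6):2695–2725, 2016.

Kyungjae Lee, Hongjun Yang, Sungbin Lim, and Songhwai Oh. Optimal algorithms for stochastic multi-armed bandits with heavy tailed rewards. *arXiv preprint arXiv:2010.12866*, 2020.

Gábor Lugosi and Shahar Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.*, 19(5):1145–1190, 2019.

Bart P. G. van Parys and Bert Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. *arXiv preprint arXiv:2606.27899*, 2026.

Hongjian Wang and Aaditya Ramdas. Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Processes and their Applications*, 2023. arXiv:2202.01250.

## A. Proofs

**Proof of Theorem 3.2**

Put $Z_i=\alpha(X_i-\mu)$ and $t=\alpha\varrho$. By (1), $(\varepsilon C_\varepsilon)^{1/p}=\varepsilon\,p^{-1/2}(1-\varepsilon)^{\frac1p-\frac12}$, so multiplying (5) by (6) gives $t=(1+\tau)p\ell/\varepsilon$. The moment assumption and condition (4) therefore read

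$$\frac{C_\varepsilon\,\mathbb E|Z_i|^p}{h^{\varepsilon}}\le\frac\ell\varepsilon,\qquad\qquad \frac{C_\varepsilon\,t^{\varepsilon}}{(1-h)^{\varepsilon}}\le\frac{\tau}{1+\tau}. \tag{7}$$

Since $g$ is convex and $\mathbb EZ_i=0$, it follows that

$$\mathbb E\,g(Z_i-t)\le h\,\mathbb E\,g\Big(\frac{Z_i}h\Big)+(1-h)\,g\Big(\frac{-t}{1-h}\Big)\le\Big(h+\frac\ell\varepsilon\Big)+\Big(1-h-\frac t{1+\tau}\Big)=1-\ell. \tag{8}$$

If $\widehat\mu-\mu\ge\varrho$, then (3), the monotonicity of $\psi$ and (2) give, in turn,

$$1=\prod_{i=1}^ne^{\psi(\alpha(X_i-\widehat\mu))}\le\prod_{i=1}^ne^{\psi(Z_i-t)}\le\prod_{i=1}^ng(Z_i-t). \tag{9}$$

The factors on the right are independent, and they are positive because $g\ge e^\psi$. By Markov's inequality and (8),

$$\mathbb P\{\widehat\mu-\mu\ge\varrho\}\le(1-\ell)^n\le e^{-n\ell}=\delta/2 .$$

Finally, $x\mapsto-\psi(-x)$ is also an influence function, and with it $-\widehat\mu$ solves (3) for the data $-X_i$. Hence $\mathbb P\{\widehat\mu-\mu\le-\varrho\}\le\delta/2$ as well. □

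**Proof of Lemma 3.1**

Replace $C_\varepsilon$ in (2) by a number $c$, and put $u=\sqrt{1+x^2}-1$. Condition (2) says that $e^{\pm\psi(x)}\le1\pm x+c|x|^p$. Adding these inequalities shows that $1+c|x|^p>0$, and multiplying them gives $1+x^2\le(1+c|x|^p)^2$. Thus (2) implies

$$u\le c\,|x|^p\qquad\text{for all }x. \tag{10}$$

Conversely, (10) implies (2) for $\psi=\operatorname{arsinh}$, because $e^{\pm\operatorname{arsinh}x}=1\pm x+u$.

It remains to see that $C_\varepsilon$ is the least constant in (10). Note that $x^2=u(u+2)$. If $\varepsilon=1$, then $u/x^2=1/(u+2)$ has supremum $1/2=C_1$. If $\varepsilon<1$, apply the weighted AM–GM inequality with weights $w=(1-\varepsilon)/p$ and $1-w=2\varepsilon/p$. Together with (1), it gives

$$x^2=u(u+2)\ge u\Big(\frac uw\Big)^{w}\Big(\frac2{1-w}\Big)^{1-w}=\Big(\frac u{C_\varepsilon}\Big)^{2/p},$$

with equality at $u=(1-\varepsilon)/\varepsilon$. □

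**Proof of Proposition 3.3**

Define $Z_i$ and $t$ as before, so that $t=(1+\tau)p\ell/\varepsilon$ and $C_\varepsilon\mathbb E|Z_i|^p\le\ell/\varepsilon$. Let $F(z)=\sqrt{1+z^2}$. Then $F''\le1$, and

$$-F'(z)=-z+\frac z{F(z)}\big(F(z)-1\big)\le-z+F(z)-1 .$$

Taylor's formula and (10) with $c=C_\varepsilon$ now yield

$$e^{\psi(z-t)}=z-t+F(z-t)\le1-t+\frac{t^2}2+(1-t)z+(1+t)\,C_\varepsilon|z|^p .$$

The assumption on $n$ gives $\frac t2+\frac\ell\varepsilon\le\frac{(3+\tau)p\ell}{2\varepsilon}\le\frac\tau{1+\tau}$. Therefore

$$\mathbb E\,e^{\psi(Z_i-t)}\le1+\frac\ell\varepsilon-t\Big(1-\frac t2-\frac\ell\varepsilon\Big)\le1+\frac\ell\varepsilon-\frac t{1+\tau}=1-\ell. \tag{11}$$

Markov's inequality for the middle product in (9) bounds the upper tail by $\delta/2$. Since $\psi$ is odd, the lower tail follows on replacing $X_i$ by $-X_i$. □

**Proof of Proposition 4.1**

The bounds (8) and (11) hold conditionally on $\mathcal F_{i-1}$, by the same computations. Conditioning successively on $\mathcal F_{n-1},\dots,\mathcal F_0$ shows that the corresponding product in (9) has mean at most $(1-\ell)^n$. This was the only use of independence. □
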